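\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}

\title{The topological complexity of sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse recovery asks to minimize $\|Ax-b\|$, where $A\in\R^{m\times n}$, over the vectors with at most $s$ non-zero entries. Its saddle points can prevent a nearly optimal solution from depending continuously on the data $(A,b)$. We estimate how many continuous branches are needed. This number is the topological complexity of the problem in the sense of Smale. Let $s\ge2$ and $m,n\ge4s$. For an approximation factor $1+\eps\le2$, and over all data whose restricted condition number is at most a sufficiently large fixed power of $n$, it equals $n\min\{m,n,s/\eps^2\}$ up to a factor polylogarithmic in $n$. If moreover $m/s\to\infty$ and $m$ is at most a small multiple of $s\log(n/s)$, it equals $(1+o(1))mn$, which is asymptotically the dimension of the data space. Over all data with finite condition number we prove the upper bound $O(ns^3\eps^{-2}\log^3(n/s))$. The main tool for the nearly sharp upper bound is a continuous encoding of moment matrices of sparse vectors, up to spectral approximation, by few real numbers.
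\end{abstract}

\section{Introduction}

Let a sensing matrix $A\in\R^{m\times n}$ and a measurement vector $b\in\R^m$ be given. Following Beck and Eldar (2013), the {\it sparse recovery problem} is
\[
\mbox{SR}:\quad \min_{x\in\R^n}\ \frac12\|Ax-b\|^2\quad\mbox{s.\,t.}\quad \|x\|_0\le s,
\]
where $\|x\|_0$ is the number of non-zero entries of $x$. In statistics it is called best subset selection. We work under the following standing assumption.

\begin{assumption}\label{ass}
It holds $s\ge2$, $m\ge4s$, and $n\ge4s$.
\end{assumption}

L\"ammel and Shikhman (2020) built a critical point theory for SR. They showed that its M-stationary points are generically nondegenerate, and that nondegeneracy is equivalent to strong stability. They also showed that components of the lower level sets merge only at {\it saddle points}, i.\,e. at M-stationary points with $s-1$ non-zero entries. They proposed these points as a source of the difficulty of solving SR globally. Counting critical points cannot measure this difficulty: a generic instance has $\binom ns$ local minimizers and $\binom n{s-1}$ saddle points, whether it is easy or hard. The hardness results of Natarajan (1995), Foster et al.\ (2015), and Lin et al.\ (2026) do not involve saddle points, and they rest on complexity assumptions.

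Saddle points do cause an unconditional difficulty when the data vary. Each local minimizer moves continuously, but the best one changes, and the saddle points between two competitors may be too high to cross. The instability of best subset selection was stressed by Breiman (1996). Obstructions to a single continuous choice of near-best approximations appear in Kainen et al.\ (2000), Tsar'kov (2016), and, for thresholding operators, in Liu and Barber (2020).

Smale (1987) introduced a quantitative measure of such obstructions, the {\it topological complexity}. It is the number of branchings that an algorithm must contain, and it is bounded below by means of the genus of Schwarz (1966). For polynomial root finding its order was found by Vassiliev (1988). A related quantity in learning theory is the list replicability number of Chase et al.\ (2023) and Dixon et al.\ (2023). We know of no earlier estimate of the topological complexity of SR.

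Our aim is to determine it. Let $\TC_\kappa(C)$ be the least number of continuous branches needed to solve SR within a factor $C>1$ of the optimal residual, over all data with restricted condition number at most $\kappa$, see Definition \ref{def:tc}. Our main results are as follows.
\begin{itemize}
\item[(i)] For $0<\eps\le1$ and $n^K\le\kappa<\infty$, where $c,K>0$ are absolute constants,
\[
c\,n\min\Big\{m,n,\frac s{\eps^2}\Big\}\ \le\ \TC_\kappa(1+\eps)\ \le\ K\,n\min\Big\{m,n,\frac s{\eps^2}\log^8(n\kappa)\Big\},
\]
see Corollary \ref{cor:main}. Thus the complexity grows in proportion to the number of measurements up to about $\min\{n,s/\eps^2\}$, and then it saturates.
\item[(ii)] For few measurements we obtain the leading constant. If $m\le c\,s\log(n/s)/\log(2C)$ and $\kappa\ge(nC)^K$, then
\[
(m-3s-1)(n-\sqrt{ns})\ \le\ \TC_\kappa(C)\ \le\ (m-1)n+1,
\]
see Theorems \ref{thm:dim} and \ref{thm:lower}. Both sides are $(1+o(1))mn$ if $m/s\to\infty$.
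\item[(iii)] Saturation persists over all data with finite condition number. For $0<\eps\le1$ we have $\TC_\infty(1+\eps)\le Kns^3\eps^{-2}\log^3(n/s)$, see Theorem \ref{thm:free}.
\end{itemize}

The main work is the upper bound in (i). A random sketch reduces any single instance to about $s\eps^{-2}\log n$ rows, and for that many rows a dimension count would suffice. However, the sketch depends on the instance, and the branches needed to choose it would have to be counted too. We encode instead the moment matrix of the nearly optimal solutions. For Euclidean distances, Cohen et al.\ (2022) turn a covering number into a continuous code. Our Theorem \ref{thm:code} achieves this for the spectral approximation of these matrices. Other borrowed ideas are credited where they are used.

We point out the limits of these results. Topological complexity counts the nodes of a decision tree and says nothing about running time. In particular, we do not claim that our branches can be evaluated efficiently. The lower bounds use matrices with polynomially large condition numbers. For large $m$ we leave open the exact power of the logarithm in (i), and the exact power of $s$ in (iii).

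Section \ref{sec:br} introduces stable branches. Section \ref{sec:saddle} derives the lower bounds from saddle points. Section \ref{sec:code} is devoted to the encoding theorem, and Section \ref{sec:sat} to saturation.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a matrix, $\|\cdot\|_p$ is the Schatten norm, and $\preceq$ is the semidefinite order. Logarithms are natural unless a base is shown. The letters $c$ and $K$ denote positive absolute constants, small and large respectively, whose values may change between occurrences.

\section{Stable branches}\label{sec:br}

We collect the data in the matrix $P=(A,b)\in\R^{m\times(n+1)}$. A {\it support} is an $s$-element subset of $\{1,\dots,n\}$, and $N=\binom ns$ is the number of supports. We put
\[
\rho_S(P)=\min\{\|Ax-b\|\mid x_i=0\mbox{ for }i\notin S\},\qquad \rho(P)=\min_S\rho_S(P).
\]
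Let $\mathcal X$ be the set of vectors in $\R^{n+1}$ with at most $s$ non-zero entries among the first $n$. The {\it restricted condition number} of $P$ is the ratio of the maximum to the minimum of $\|Pu\|$ over the unit vectors $u\in\mathcal X$. It is finite exactly if any $s$ columns of $A$ are linearly independent and $\rho(P)>0$. We denote the set of such data by $\D_\infty$, and the subset with restricted condition number at most $\kappa$ by $\D_\kappa$. On $\D_\infty$ the minimizer $x^S(P)$ in the definition of $\rho_S(P)$ is unique and depends smoothly on $P$. It is an M-stationary point of SR.

\begin{definition}[Topological complexity]\label{def:tc}
Let $C>1$ and $\kappa\le\infty$. A stable branch is a continuous map $\Phi:U\to\R^n$ on a relatively open set $U\subset\D_\kappa$ such that
\[
\|\Phi(P)\|_0\le s\quad\mbox{and}\quad\|A\Phi(P)-b\|<C\rho(P)\quad\mbox{for all }P\in U.
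\]
By $\TC_\kappa(C)$ we denote the least number of stable branches whose domains cover $\D_\kappa$.
\end{definition}

In other words, $\TC_\kappa(C)$ is the Schwarz genus of the family of lower level sets of SR at $C$ times the optimal residual. It is nondecreasing in $\kappa$ and nonincreasing in $C$. The following example, which is too small for Assumption \ref{ass}, shows the role of saddle points.

\begin{example}[Two branches]
Let $s=1$, $A=I\in\R^{2\times2}$, and $b=(\cos t,\sin t)$ with $0<t<\pi/2$. Then $\rho\le1/\sqrt2$, whereas the saddle point $x=0$ has residual $1$. For $C\le\sqrt2$ a stable branch avoids the saddle point, so its support is locally constant. The support must be $\{1\}$ for $t$ near $0$ and $\{2\}$ for $t$ near $\pi/2$. Hence, one branch does not suffice.
\end{example}

By an algorithm we mean here a finite binary decision tree. It may apply functions that are defined and continuous on open sets, such as the arithmetic operations, and it branches on sign tests. The next observation follows Smale (1987).

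\begin{proposition}[Branchings]
An algorithm which returns a feasible point with residual below $C\rho(P)$ for all $P\in\D_\kappa$ has at least $\TC_\kappa(C)-1$ branching nodes. If arbitrary continuous functions are allowed, this number is attained.
\end{proposition}

\begin{proof}
The output at a leaf is continuous on a neighborhood of the inputs which reach that leaf. We compose it with soft thresholding at the $(s+1)$-th largest modulus, which is a continuous retraction onto the feasible set. Restricted to the open set where its residual is below $C\rho$, the result is a stable branch. These branches cover $\D_\kappa$, and there is one more leaf than there are branching nodes. Conversely, take a partition of unity subordinate to the domains of the branches, and test its members for positivity one after the other.
\end{proof}

\begin{lemma}[Ties]\label{lem:ties}
Let relatively closed sets $F_S\subset\{\rho_S<C\rho\}$ cover $\D_\kappa$, and let no point lie in more than $R$ of them. Then $\TC_\kappa(C)\le R$.
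\end{lemma}

\begin{proof}
Let $d_S$ be the distance to $F_S$, truncated at $1$. For a nonempty family $\mathcal T$ of supports, let $U_{\mathcal T}$ be the open set on which $\rho_S<C\rho$ and $d_S<d_{S'}$ for all $S\in\mathcal T$, $S'\notin\mathcal T$. Distinct families of equal cardinality give disjoint sets. For each $j\le R$ we obtain one branch on $\bigcup_{|\mathcal T|=j}U_{\mathcal T}$ by using $x^S$ on $U_{\mathcal T}$, for a fixed $S\in\mathcal T$. Every $P$ lies in $U_{\mathcal T}$ for $\mathcal T=\{S\mid P\in F_S\}$.
\end{proof}

Lemma \ref{lem:ties} also turns lower bounds on $\TC_\kappa$ into statements about instability. Consider any rule which selects a support $S$ with $\rho_S\le C'\rho$, where $C'<C$. Apply the lemma to the closures of the sets on which the rule is constant. It follows that there is an instance in every neighborhood of which the rule selects at least $\TC_\kappa(C)$ different supports.

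\begin{theorem}[Dimension bound]\label{thm:dim}
For every $C>1$ it holds $\TC_\infty(C)\le n\min\{m-1,n\}+1$.
\end{theorem}

\begin{proof}
The ratios $\rho_S/\rho_{S'}$ do not change if we rescale the columns of $P$ or map its range isometrically. Hence, all tuples of ratios are attained by data with $\min\{m,n+1\}$ rows, with $b$ equal to the first coordinate vector, and with columns of unit length. These data form a manifold of dimension $d=n\min\{m-1,n\}$. For distinct supports $S_0,\dots,S_{d+1}$, the image of the smooth map $(\rho_{S_i}/\rho_{S_0})_{i=1}^{d+1}$ is a null set in $\R^{d+1}$. Therefore, for almost all weights $w_S\in[1,\sqrt C]$, no $d+2$ of the numbers $w_S\rho_S(P)$ are ever equal. Apply Lemma \ref{lem:ties} to the sets $F_S$ on which $w_S\rho_S$ is minimal.
\end{proof}

\section{Saddle points}\label{sec:saddle}

We first show how high saddle points force many branches.

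\begin{lemma}[Obstruction]\label{lem:deg}
Let $\Omega$ be the unit sphere of a norm on $\R^d$, and let $y\mapsto P(y)$ be a continuous map from $\Omega$ to $\D_\kappa$. Suppose that there are vectors $v_S\in\R^d$ such that for all $y\in\Omega$:
\begin{itemize}
\item[(a)] every $x$ with $\|x\|_0\le s-1$ has residual at least $C\rho(P(y))$,
\item[(b)] $\rho_S(P(y))<C\rho(P(y))$ implies $\langle v_S,y\rangle>0$.
\end{itemize}
Then $\TC_\kappa(C)\ge d$.
\end{lemma}

\begin{proof}
Let $\Phi_1,\dots,\Phi_R$ be stable branches covering $\D_\kappa$. Let $\theta_1,\dots,\theta_R$ be a partition of unity on $\Omega$ subordinate to the preimages of their domains. By (a), the vector $\Phi_j(P(y))$ has exactly $s$ non-zero entries, so its support $S_j(y)$ is locally constant. Hence,
\[
F(y)=\sum_{j=1}^R\theta_j(y)\,v_{S_j(y)}
\]
is continuous, and $\langle F(y),y\rangle>0$ by (b). Thus $F$ is homotopic in $\R^d\setminus\{0\}$ to the inclusion of $\Omega$, and its image meets every ray from the origin. This image lies in a finite union of subspaces of dimension at most $R$. We conclude that $R\ge d$.
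\end{proof}

Our instances force a solution to take one column from each of $s$ lists. Selection gadgets of this type are familiar from fine-grained lower bounds, see e.\,g. Har-Peled et al.\ (2018). Here, $s-1$ lists are fixed, and all columns of the last list move independently.

\begin{lemma}[Moving list]\label{lem:gadget}
Let $B\ge1$, and let $Z_1,\dots,Z_{s-1}\subset\R^k$ be nonempty sets, each of at most $Q$ vectors of norm at most $B$. Put $Z=Z_1+\dots+Z_{s-1}$. Let $E\subset\R^k$ be a subspace, and let $\alpha\ge0$ and $\omega\le2$ satisfy $C\alpha\le\omega-1/B$. Suppose that for every unit vector $y\in E$:
\begin{itemize}
\item[(a)] $\|y-z\|\le\alpha$ for some $z\in Z$,
\item[(b)] $\|y-z\|\ge\omega$ for all $z\in Z$ with $\langle y,z\rangle\le0$.
\end{itemize}
If $q=n-(s-1)Q\ge1$, $m\ge k+3s+1$, and $\kappa\ge(nBC)^K$, then $\TC_\kappa(C)\ge q\dim E$.
\end{lemma}

\begin{proof}
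We need a matrix $V\in\R^{2s\times(n+1)}$ with $\|V\|\le1$ and $\|Vu\|\ge n^{-K}\|u\|$ on $\mathcal X$. In a standard Gaussian matrix of this size, the distance of a column from the span of $s$ others is below $1/(4n)$ with probability at most $(4n)^{-s}$. There are at most $2n^s$ such events with all columns taken from some $S\cup\{n+1\}$. With positive probability none of them occurs and the Frobenius norm is at most $Kn$. Rescaling gives $V$.

We repeat vectors so that each list $Z_a$ has exactly $Q$ entries. Put $\Lambda=12sB^2$ and
\[
\Omega=\{y=(y_1,\dots,y_q)\in E^q\mid\max_i\|y_i\|=1\}.
\]
The first $s+k+1$ rows of $P(y)$ are defined column by column, as vectors in $\R^s\times\R^k\times\R$:
\[
\begin{array}{ll}
(\Lambda e_a,\ -z,\ 0)&\mbox{for each entry }z\mbox{ of }Z_a,\ a=1,\dots,s-1,\\[2pt]
(\Lambda e_s,\ y_i,\ \Lambda(1-\|y_i\|))&\mbox{for }i=1,\dots,q\mbox{ (the $s$-th list)},\\[2pt]
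(\Lambda(e_1+\dots+e_s),\ 0,\ 0)&\mbox{for }b.
\end{array}
\]
The next $2s$ rows are $\eta V$ with $\eta=1/(2BC\sqrt{s+1})$. All further rows vanish. The block $\eta V$ and the bounds on the other entries give $P(y)\in\D_\kappa$.

Choose $i$ with $\|y_i\|=1$, choose $z\in Z$ by (a), and put the coefficient $1$ on the corresponding $s$ columns. This shows $\rho\le\alpha+\eta\sqrt{s+1}$. Hence, $C\rho\le\omega-1/(2B)<2$.

Now let $x$ be feasible with residual below $C\rho$. By the first $s$ rows, the entries of $x$ in each list sum to a number within $2/\Lambda$ of $1$. So $x$ has exactly one non-zero entry in each list, and condition (a) of Lemma \ref{lem:deg} holds. Let $y_i$ be the chosen moving vector, and let $z\in Z$ be the sum of the chosen fixed vectors. Row $s+k+1$ gives $1-\|y_i\|<4/\Lambda$. The $k$ middle rows then give
\[
\Big\|\frac{y_i}{\|y_i\|}-z\Big\|<\omega-\frac1{2B}+\frac{4+2sB}\Lambda\le\omega.
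\]
By (b) we get $\langle y_i,z\rangle>0$. For the support $S$ of $x$, let $v_S\in E^q$ have the orthogonal projection of $z$ onto $E$ as its $i$-th component, and zeros elsewhere. This vector depends only on $S$, and $\langle v_S,y\rangle>0$. Lemma \ref{lem:deg} applies with $d=q\dim E$.
\end{proof}

To construct the fixed lists we use the theorem of Kashin (1977). It provides an absolute constant $c_0\in(0,1/2]$ such that each $\R^k$ contains a subspace of dimension $\lceil k/2\rceil$ on which $\|y\|_1\ge c_0\sqrt k\,\|y\|$. We call it a Kashin subspace.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $C>1$ and $\kappa\ge(nC)^K$.
\begin{itemize}
\item[(a)] If $m\le c\,s\log(n/s)/\log(2C)$, then $\TC_\kappa(C)\ge(m-3s-1)(n-\sqrt{ns})$.
\item[(b)] If $C=1+\eps\le2$, then
\[
\TC_\kappa(C)\ge c\,n\min\Big\{m,\ n,\ \frac s{\eps^2}\log\Big(2+\frac{\eps^2n}s\Big)\Big\}.
\]
\end{itemize}
\end{theorem}

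\begin{proof}
Put $m'=m-3s-1$. By Assumption \ref{ass}, $m'\ge m/8$. We use two constructions.

{\it 1) Fine nets.} Let $J=\lceil\log_2(2C/c_0)\rceil$, and let $k,w\ge1$ be integers with $2kJ\le(s-1)w$. Let the rows of a $k\times2k$ matrix be an orthonormal basis of a Kashin subspace of $\R^{2k}$. Divide this matrix by $c_0\sqrt{2k}$ and call the result $F$. By duality, $F[-1,1]^{2k}$ contains the unit ball of $\R^k$. Every number in $[-1,1]$ is within $2^{-J}$ of a sum $\sum_{j=1}^J\pm2^{-j}$. Hence, every unit vector is within $\alpha=2^{-J}/c_0$ of a signed sum of the $2kJ$ vectors $2^{-j}Fe_l$.

We split these vectors into $s-1$ groups of size at most $w$, and let $Z_a$ consist of all signed sums of the $a$-th group. We have $C\alpha\le1/2$. Lemma \ref{lem:gadget} applies with $E=\R^k$, $\omega=1$, $B=1/c_0$, and $Q=2^w$. It gives
\begin{equation}\label{eq:fine}
\TC_\kappa(C)\ge\big(n-(s-1)2^w\big)k\qquad\mbox{if }k\le m'\mbox{ and }2kJ\le(s-1)w.
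\end{equation}
For (a) we take $k=m'$ and $w=\lfloor\frac12\log_2(n/s)\rfloor$. The hypothesis of (a), with $c$ small, guarantees $2kJ\le(s-1)w$.

For (b) with $\eps>c_0/4$ we take $w=\lfloor\log_2(n/(2s))\rfloor$ and the largest admissible $k$. As $J$ is bounded, (\ref{eq:fine}) gives $c\,n\min\{m,s\log(n/s)\}$, as required. If no $k\ge1$ is admissible, then $s$ and $n$ are bounded. In that case $\TC_\kappa\ge1$ suffices, and this holds because the matrix $V$ above, padded with zero rows, lies in $\D_\kappa$.

{\it 2) Coarse nets.} Let $\eps\le c_0/4$ and $Q=\lfloor n/(2s)\rfloor\ge2$. Consider positive integers $p,J,w$ with
\begin{equation}\label{eq:adm}
p\le s-1,\qquad J\le\frac{c_0^2}{16\eps^2},\qquad J2^w\le Q,
\end{equation}
and put $k=pJw$. We split $y\in\R^k$ into blocks $y^{a,j}\in\R^w$, where $a\le p$ and $j\le J$. For $a\le p$, let $Z_a$ consist of the vectors which have entries $\pm(pw)^{-1/2}$ on one block $(a,j)$ and vanish elsewhere. The other lists are $\{0\}$. All elements of $Z$ are unit vectors, so we may take $\omega=\sqrt2$. For a unit vector $y$ in a Kashin subspace $E\subset\R^k$ we have
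\[
\max_{z\in Z}\langle y,z\rangle=\frac1{\sqrt{pw}}\sum_{a\le p}\max_j\|y^{a,j}\|_1\ge\frac{\|y\|_1}{J\sqrt{pw}}\ge h,\qquad\mbox{where }h=\frac{c_0}{\sqrt J}\ge4\eps.
\]
So we may take $\alpha=\sqrt{2-2h}$. Then $C\alpha\le\sqrt2(1+h/4)(1-h/2)\le\sqrt2-h/4$. Lemma \ref{lem:gadget} with $B=4\sqrt n/c_0$ gives $\TC_\kappa(C)\ge nk/4$, provided that $k\le m'$.

Choose $p=s-1$, then $J$ maximal subject to (\ref{eq:adm}) with $w=1$, and then $w$ maximal. If $J=\lfloor Q/2\rfloor$, then $k\ge cn$. Otherwise, $J$ is of order $\eps^{-2}$, and $k\ge cs\eps^{-2}\log(2+\eps^2n/s)$. If $k>m'$, we decrease $p$, $J$, or $w$ by one repeatedly, keeping them positive. Each step at most halves $k$, so we arrive at $m'/2\le k\le m'$. This proves (b).
\end{proof}

\section{Encoding}\label{sec:code}

In this section we fix $\kappa\in[1,\infty)$ and $\gamma\in[n^{-1/2}/100,\,1/100]$. We put $\ell=\log(n\kappa)$ and $\lambda=\gamma/((n+1)\kappa^2)$, and we define the convex sets
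\[
\mathcal K=\mathrm{conv}\{uu^T\mid u\in\mathcal X,\ \|u\|\le\kappa\},\qquad
\mathcal C=\{X+tI\mid X\in\mathcal K,\ \lambda\le t\le10\kappa^2\}.
\]
They have dimension of order $n^2$. We show that about $ns/\gamma^2$ continuous coordinates, up to powers of $\ell$, determine their elements up to a factor $1+\gamma$ in the semidefinite order.

The first lemma is the Euclidean argument of Cohen et al.\ (2022).

\begin{lemma}[Euclidean code]\label{lem:hilb}
Let a subset $\mathcal U$ of a Euclidean space be covered by $J$ sets of diameter at most $\tau$. Then there is a continuous map from $\mathcal U$ to $\R^k$, with $k\le K\log(2J)$, whose fibers have diameter at most $6\tau$.
\end{lemma}

\begin{proof}
Pick one point from each covering set. The Johnson--Lindenstrauss lemma maps these points to $\R^k$ so that all distances are multiplied by factors in $[1,2]$. Kirszbraun's theorem extends this map to a $2$-Lipschitz map on the whole space. If two points of $\mathcal U$ have the same image, then the points picked for them are at distance at most $4\tau$.
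\end{proof}

\begin{lemma}[Covering number]\label{lem:ent}
Let $\mathcal V$ be the set of all matrices $L^{-1}(X-X')L^{-T}$, where $X,X',Y\in\mathcal C$ satisfy $X,X'\preceq2Y$, and $L$ is the Cholesky factor of $Y=LL^T$. For $n^{-8}\le\tau\le1$, the set $\mathcal V$ can be covered by $\exp(Kns\ell^3/\tau^2)$ sets of diameter at most $\tau$ in the operator norm.
\end{lemma}

\begin{proof}
Put $\sigma=c\tau/\log n$. Batson et al.\ (2012) proved that a finite sum of matrices $u_iu_i^T$ in dimension $n+1$ is approximated, within factors $1\pm\sigma/10$ in the semidefinite order, by a nonnegative combination of at most $Kn/\sigma^2$ of its terms. We apply this to the summand from $\mathcal K$ in $Y=X+tI\in\mathcal C$. The approximation is a sum of matrices $\tilde u\tilde u^T$ with $\tilde u\in\mathcal X$ and $\|\tilde u\|\le2\kappa$. We round $t$ and the entries of these vectors to multiples of $(n\kappa)^{-K}$. This changes the matrix by at most $\sigma\lambda/10$ in norm, and each rounded vector has at most $\exp(Ks\ell)$ possible values. Grouping the matrices by their rounded approximations, we split $\mathcal C$ into $\exp(Kns\ell/\sigma^2)$ classes such that $\tilde Y\preceq(1+\sigma)Y$ for any $Y,\tilde Y$ in one class.

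Let $Y,\tilde Y$ be in one class. Let $L_t$ be the Cholesky factor of $(1-t)Y+t\tilde Y$, and write $L=L_0$, $\tilde L=L_1$. The matrix $G_t=L_t^{-1}\dot L_t$ is lower triangular, and $G_t+G_t^T=L_t^{-1}(\tilde Y-Y)L_t^{-T}$ has norm at most $\sigma$. Triangular truncation increases the operator norm by a factor of at most $K\log n$, see Kwapie\'n and Pe\l czy\'nski (1970). So $\|G_t\|\le K\sigma\log n$. Since $\frac d{dt}(L^{-1}L_t)=(L^{-1}L_t)G_t$, Gr\"onwall's inequality gives $\|L^{-1}\tilde L-I\|\le K\sigma\log n$.

If also $X\preceq2Y$ and $\tilde X\preceq2\tilde Y$ lie in one class, then $\|L^{-1}(X-\tilde X)L^{-T}\|\le2\sigma$ and $\|\tilde L^{-1}\tilde X\tilde L^{-T}\|\le2$. Consequently,
\[
\|L^{-1}XL^{-T}-\tilde L^{-1}\tilde X\tilde L^{-T}\|\le K\sigma\log n\le\tau/2.
\]
The three classes of $X$, $X'$, and $Y$ thus determine an element of $\mathcal V$ up to an error $\tau$.
\end{proof}

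Lemma \ref{lem:hilb} needs a Euclidean norm, whereas we have to control the operator norm. We pass between them by the Mazur map $v\mapsto v^r$, see Ricard (2015) for its continuity and Andoni et al.\ (2018) for an algorithmic use. Inverting this map would lose a factor exponential in $r$. We only use it to find a descent direction, in the spirit of the greedy approximation of Donahue et al.\ (1997).

\begin{lemma}[Descent]\label{lem:desc}
Let $r$ be an odd positive integer and $p=2r$. Let $v,w$ be symmetric matrices with $\|v\|_p,\|w\|_p\le1$. Then $\|v^r-w^r\|_2\le r\|v-w\|_p$. If $\|v^r-w^r\|_2\le1/4$, then
\[
\Big\|v-\frac w{8p}\Big\|_p^p\le\frac{31}{32}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $v^r-w^r=\sum_{i=0}^{r-1}v^i(v-w)w^{r-1-i}$ and H\"older's inequality. For all real $a,a'$ it holds
\[
a^{p-1}a'\ge\tfrac12a^p-2(a^r-a'^{\,r})^2.
\]
Indeed, this is clear for $a=0$, and otherwise we may take $a=1$ by homogeneity. The case $a'\ge1/2$ is trivial. For $0\le a'<1/2$ the right-hand side is nonpositive. For $a'<0$ we use $|a'|+\frac12\le2(1+|a'|^r)^2$.

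We apply this inequality to all pairs of an eigenvalue of $v$ and an eigenvalue of $w$. We sum with the squared inner products of the corresponding eigenvectors as weights. This yields
\[
\tr(v^{p-1}w)\ge\tfrac12\tr v^p-2\|v^r-w^r\|_2^2\ge\tfrac12\tr v^p-\tfrac18.
\]
With $\eta=1/(8p)$, expansion and H\"older's inequality give
\[
\tr(v-\eta w)^p\le\tr v^p-p\eta\tr(v^{p-1}w)+\sum_{i\ge2}\binom pi\eta^i\le\frac{15}{16}+\frac1{64}+\frac1{64}=\frac{31}{32}.\qedhere
\]
\end{proof}

Let $T$ be a compact metric space. A {\it code} is a continuous map $g:T\to\R^d$. A map $Y:T\to\mathcal C$ is {\it decodable} from $g$ if it is continuous and constant on the fibers of $g$. We call $Y$ {\it $\delta$-close} to $X:T\to\mathcal C$ if $(1-\delta)Y\preceq X\preceq(1+\delta)Y$ everywhere on $T$.

\begin{lemma}[Refinement]\label{lem:ref}
Let $X:T\to\mathcal C$ be continuous and $\gamma/3\le\delta\le1/10$. Let $Y$ be decodable from a code $g$ and $\delta$-close to $X$. Then we can append at most $Kns\ell^6/\delta^2$ coordinates to $g$, so that some map decodable from the new code is $\delta/4$-close to $X$.
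\end{lemma}

\begin{proof}
Let $r$ be the least odd integer with $r\ge\log(n+1)$. Put $p=2r$ and $\eta=1/(8p)$. Then $\|\cdot\|\le\|\cdot\|_p\le2\|\cdot\|$ for matrices of order $n+1$. Let $L(t)$ be the Cholesky factor of $Y(t)$, and put $\delta_j=2\delta(63/64)^{j/p}$. We construct codes $g_j$, each extending the previous one, and maps $Y_j$ decodable from $g_j$, such that
\begin{equation}\label{eq:inv}
\big\|L^{-1}(X-Y_j)L^{-T}\big\|_p\le\delta_j\quad\mbox{on }T.
\end{equation}
We start with $g_0=g$ and $Y_0=Y$. We stop as soon as $\delta_j\le\delta/5$, which takes at most $K\ell$ steps. At that moment $Y_j\succeq(1-1.2\delta)Y\succeq0.88\,Y$, and (\ref{eq:inv}) shows that $Y_j$ is $\delta/4$-close to $X$.

Suppose that (\ref{eq:inv}) holds and $\delta_j>\delta/5$. Put $v=L^{-1}(X-Y_j)L^{-T}/\delta_j$. We have $X\preceq2Y$ and $Y_j\preceq(1+3\delta)Y\preceq2Y$. So $\delta_jv$ takes values in the set $\mathcal V$, which does not depend on $j$. We use Lemma \ref{lem:ent} with $\tau=\delta/(240r)$ and the first claim of Lemma \ref{lem:desc}. They show that $\{v(t)^r\mid t\in T\}$ is covered by $\exp(Kns\ell^5/\delta^2)$ sets of Frobenius diameter at most $2r\tau/\delta_j\le1/24$. We apply Lemma \ref{lem:hilb} to this set and append the resulting code of $v(t)^r$ to $g_j$. This defines $g_{j+1}$ and costs at most $Kns\ell^5/\delta^2$ coordinates.

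For each $\xi\in g_{j+1}(T)$ we pick $t_\xi$ in its fiber and put
\[
Y_\xi=(1-\eta)Y_j(t_\xi)+\eta X(t_\xi)\in\mathcal C.
\]
On this fiber $L$ and $Y_j$ are constant, and $\|v(t)^r-v(t_\xi)^r\|_2\le1/4$. Hence, Lemma \ref{lem:desc} gives for all $t$ in the fiber
\[
\big\|L(t)^{-1}(X(t)-Y_\xi)L(t)^{-T}\big\|_p=\delta_j\|v(t)-\eta v(t_\xi)\|_p<\delta_{j+1}.
\]
As $T$ is compact, the left-hand side stays below $\delta_{j+1}$ on the preimage of a neighborhood of $\xi$. Take a finite partition of unity $\theta_\xi$ on $g_{j+1}(T)$ subordinate to these neighborhoods, and put
\[
Y_{j+1}(t)=\sum_\xi\theta_\xi(g_{j+1}(t))\,Y_\xi.
\]
This map takes values in the convex set $\mathcal C$ and is decodable from $g_{j+1}$. It satisfies (\ref{eq:inv}) with $j+1$ in place of $j$, by the convexity of the norm.
\end{proof}

To obtain a first approximation we decrease a multiple of the identity step by step. Such chains are used for spectral sparsification by Li et al.\ (2013).

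\begin{theorem}[Spectral encoding]\label{thm:code}
Let $T$ be a compact metric space and $X:T\to\mathcal K$ be continuous. Then there is a code $g:T\to\R^d$ with $d\le Kns\ell^7/\gamma^2$ such that
\[
g(t)=g(t')\quad\mbox{implies}\quad X(t)\preceq(1+\gamma)\big(X(t')+\lambda I\big).
\]
\end{theorem}

\begin{proof}
Put $\lambda_0=10\kappa^2$ and $\lambda_{i+1}=\max\{\lambda,\,0.95\lambda_i\}$. The constant map $\lambda_0I$ is $1/10$-close to $X+\lambda_0I$ and needs no coordinates. Suppose that some decodable map is $1/10$-close to $X+\lambda_iI$. Lemma \ref{lem:ref} provides one which is $1/40$-close. Since $0.95\cdot0.975>0.9$, this map is $1/10$-close to $X+\lambda_{i+1}I$. After at most $K\ell$ rounds we have $\lambda_i=\lambda$, at a total cost of $Kns\ell^7$ coordinates.

Now we apply Lemma \ref{lem:ref} to $X+\lambda I$ with $\delta=1/10,\,1/40,\dots$, as long as $\delta>\gamma/3$. The costs form a geometric series with sum at most $Kns\ell^6/\gamma^2$. We end with a decodable map $Y$ which is $\gamma/3$-close to $X+\lambda I$. If $g(t)=g(t')$, then $Y(t)=Y(t')$. The claim follows from $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$.
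\end{proof}

\section{Saturation}\label{sec:sat}

We now turn the code into stable branches. Instances with the same code need not share a nearly optimal support. We show that a random nearly optimal support of one of them is good for any other with probability at least $1/2$. We place such random supports on shifted grids of the kind used by Ostrand (1965).

\begin{theorem}[Saturation]\label{thm:sat}
For $0<\eps\le1$ and $1\le\kappa<\infty$ it holds
\[
\TC_\kappa(1+\eps)\le K\,\frac{ns}{\eps^2}\log^8(n\kappa).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:dim} we may assume $\eps\ge n^{-1/2}$. We use the notation of Section \ref{sec:code} with $\gamma=\eps/100$. Multiplying $P$ by a positive number does not change the solutions of SR. So it suffices to cover the compact set
\[
T=\{P\mid\|u\|/\kappa\le\|Pu\|\le\|u\|\mbox{ for all }u\in\mathcal X\},
\]
onto which $\D_\kappa$ is mapped by a continuous rescaling.

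{\it 1) The code.} For $P\in T$ put $u^S(P)=(x^S(P),-1)\in\mathcal X$. We have $\|Pu^S\|=\rho_S\le\|b\|\le1$. Hence, $\|u^S\|\le\kappa$ and $\rho\ge1/\kappa$. Let $\mu_P$ be the probability distribution on the supports which is proportional to $\max\{(1+\gamma)\rho^2-\rho_S^2,\,0\}$. The moment matrix
\[
X(P)=\sum_S\mu_P(S)\,u^S(P)\,u^S(P)^T\in\mathcal K
\]
is continuous in $P$, and $\tr(PX(P)P^T)\le(1+\gamma)\rho(P)^2$. Let $g:T\to\R^d$ be its code from Theorem \ref{thm:code}. If $g(P)=g(P')$, then
\begin{align*}
\sum_S\mu_P(S)\rho_S(P')^2&\le\tr\big(P'X(P)P'^T\big)\\
&\le(1+\gamma)\big((1+\gamma)\rho(P')^2+\lambda(n+1)\big)\le(1+4\gamma)\rho(P')^2.
\end{align*}
By compactness, the first sum is below $(1+5\gamma)\rho(P')^2$ whenever $g(P)$ and $g(P')$ are sufficiently close. After rescaling $g$, this holds whenever $\|g(P)-g(P')\|_\infty\le1$. Markov's inequality for the nonnegative variable $\rho_S(P')^2/\rho(P')^2-1$ then gives
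\begin{equation}\label{eq:half}
\mu_P\{S\mid\rho_S(P')\le(1+5\gamma)\rho(P')\}\ge\tfrac12\qquad\mbox{if }\|g(P)-g(P')\|_\infty\le1.
\end{equation}

{\it 2) Few sets of good supports.} Let $P'\in T$. The set $P'\mathcal X$ is a union of $N$ subspaces of dimension $s+1$. With positive probability, a normalized Gaussian matrix $G$ with $k=\lceil Ks\gamma^{-2}\log n\rceil$ rows preserves all norms on this union within factors $1\pm\gamma/2$, see Baraniuk et al.\ (2008). We round the entries of $GP'$ to multiples of $(n\kappa)^{-K}$. The resulting matrix $\tilde P$ satisfies
\[
(1-\gamma)\|P'u\|\le\|\tilde Pu\|\le(1+\gamma)\|P'u\|\quad\mbox{for all }u\in\mathcal X.
\]
It has at most $e^H$ possible values, where $H=Kns\ell^2/\gamma^2$. Put $\mathcal G(P')=\{S\mid\rho_S(\tilde P)\le(1+8\gamma)\rho(\tilde P)\}$. There are at most $e^H$ different sets $\mathcal G(P')$, and
\begin{equation}\label{eq:sand}
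\{S\mid\rho_S(P')\le(1+5\gamma)\rho(P')\}\subset\mathcal G(P')\subset\{S\mid\rho_S(P')\le(1+11\gamma)\rho(P')\}.
\end{equation}

{\it 3) The branches.} Let $R>d$ be an integer. For $j=1,\dots,R$, the $j$-th grid consists of the disjoint open {\it cubes} $\frac jR(1,\dots,1)+a+(0,1)^d$ with $a\in\mathbb Z^d$. For each cube which meets $g(T)$, we fix some $P$ with $g(P)$ in the cube and label the cube with a support drawn from $\mu_P$. All draws are independent.

A {\it cell} is a set $\frac1R(a+[0,1)^d)$ with $a\in\mathbb Z^d$. It lies in a cube of the $j$-th grid unless $j\equiv a_i\pmod R$ for some $i$. So each cell lies in at least $R-d$ cubes. We call a cell bad if it contains some $g(P')$ such that none of these cubes has a label in $\mathcal G(P')$. By (\ref{eq:half}), (\ref{eq:sand}), and a union bound over the sets $\mathcal G(P')$, a cell is bad with probability at most $e^H2^{-(R-d)}$. Only finitely many cells meet $g(T)$, and each shares a cube with at most $(2R+1)^d-1$ others. By the local lemma of Erd\H os and Lov\'asz (1975), there is a labeling without bad cells if
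\[
e\cdot e^H2^{-(R-d)}(2R+1)^d\le1.
\]
This holds for some $R\le K(H+d\ell)\le Kns\ell^8/\eps^2$.

Fix such a labeling. Let $U_j$ be the set of all $P'\in T$ such that $g(P')$ lies in a cube of the $j$-th grid whose label $S$ satisfies $\rho_S(P')<(1+\eps)\rho(P')$. Put $\Phi_j(P')=x^S(P')$. The set $U_j$ is open in $T$, and $S$ is locally constant on it, so $\Phi_j$ is continuous. As no cell is bad and $11\gamma<\eps$, the sets $U_1,\dots,U_R$ cover $T$.
\end{proof}

Theorems \ref{thm:dim}, \ref{thm:lower}(b), and \ref{thm:sat} together give our main estimate.

\begin{corollary}[Topological complexity of SR]\label{cor:main}
For $0<\eps\le1$ and $n^K\le\kappa<\infty$ it holds
\[
c\,n\min\Big\{m,n,\frac s{\eps^2}\Big\}\le\TC_\kappa(1+\eps)\le K\,n\min\Big\{m,n,\frac s{\eps^2}\log^8(n\kappa)\Big\}.
\]
\end{corollary}

Finally, we remove the bound on the condition number, at the price of a higher power of $s$. The proof attaches independent random weights to the supports, much as Miller et al.\ (2013) attach random shifts to the centers of a decomposition.

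\begin{theorem}[Arbitrary conditioning]\label{thm:free}
For $0<\eps\le1$ it holds
\[
\TC_\infty(1+\eps)\le K\,\frac{ns^3}{\eps^2}\log^3\frac ns.
\]
\end{theorem}

\begin{proof}
Let $\beta$ be the least even integer with $\beta\ge2\log(4N)/\log(1+\eps)$. Put $\nu=\lceil K\beta^2\rceil$ and $k=s+\nu$. Let $\zeta_S$ be independent random variables with density $y^{-2}$ on $[1,\infty)$, and put $\psi(y)=(y^2-y^3/2)/50$.

We first claim that $\E\,e^{\psi(a\zeta_S)}\le1$ for all $a\ge0$. For $a>0$ this means $\int_a^\infty(e^\psi-1)y^{-2}dy\le0$. The integrand is positive for $y<2$ and negative for $y>2$. So the claim follows from
\[
\int_0^6(e^\psi-1)y^{-2}dy\le\int_0^6(\psi+\psi^2)y^{-2}dy=-\frac3{50}+\frac{136.8}{2500}<0.
\]

For data $P'\in\R^{k\times(n+1)}$ with finite restricted condition number, we put
\[
a_S(P')=\rho_S(P')^{-\beta},\qquad\hat a_S(P')=\min\{2,\ N^{-2}\lfloor N^2a_S(P')\rfloor\}.
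\]
Since $\rho_S^2$ is a quotient of Gram determinants, the vector $\hat a(P')$ is determined by the signs of $2N^3$ polynomials of degree at most $2s+2$ in the entries of $P'$. Any $J$ polynomials of degree at most $D$ in $v$ variables have at most $(KDJ)^v$ sign patterns, see Pollack and Roy (1993). Hence, there are at most $e^H$ vectors $\hat a(P')$, where $H=Kkn\log N$. By Markov's inequality and two union bounds, we can fix the $\zeta_S$ so that $\max_S\zeta_S\le4N$ and
\[
\sum_S\psi(\hat a_S(P')\zeta_S)\le H+\log4\quad\mbox{for all }P'.
\]
The function $\psi$ satisfies $\psi'\le1/75$ and decreases on $[2,\infty)$. So replacing $\hat a_S$ by $a_S$ increases each term by at most $4/(75N)$, and
\begin{equation}\label{eq:evalue}
\sum_S\psi(a_S(P')\zeta_S)\le H+2\quad\mbox{for all }P'.
\end{equation}

Let $F_S\subset\D_\infty$ be the closed set on which $S$ minimizes $\rho_S\zeta_S^{-1/\beta}$. On $F_S$ we have $\rho_S\le(4N)^{1/\beta}\rho<(1+\eps)\rho$. Fix $P\in\D_\infty$, let $\tau$ be the minimal value at $P$, and put $y_S=\zeta_S(\tau/\rho_S(P))^\beta$. Then $y_S\le1$, with equality exactly if $P\in F_S$.

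Let $G\in\R^{k\times m}$ have independent centered Gaussian entries of variance $1/\nu$. We apply (\ref{eq:evalue}) to $P'=GP/\tau$, which almost surely has finite restricted condition number. The residual $b-Ax^S$ is orthogonal to the columns indexed by $S$, so its image under $G$ is independent of their images. Therefore, $\rho_S(GP)^2/\rho_S(P)^2$ is distributed as $\chi^2_\nu/\nu$. It follows that $a_S(P')\zeta_S=y_SW_S$, where $W_S$ is distributed as $(\chi^2_\nu/\nu)^{-\beta/2}$. Jensen's inequality gives $\E W_S^2\ge1$, and the choice of $\nu$ gives
\[
\E W_S^3=\prod_{i=1}^{3\beta/2}\Big(1-\frac{2i}\nu\Big)^{-1}\le\frac32.
\]
Thus $\E\,\psi(y_SW_S)\ge y_S^2(1-\frac34y_S)/50\ge y_S^2/200$. Taking expectations in (\ref{eq:evalue}), we see that $P$ lies in at most $200(H+2)$ of the sets $F_S$. Since $s\le\log N\le Ks\log(n/s)$, we have $H\le Kns^3\eps^{-2}\log^3(n/s)$. Lemma \ref{lem:ties} concludes the proof.
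\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andoni, A., Naor, A., Nikolov, A., Razenshteyn, I., and Waingarten, E. (2018). H\"older homeomorphisms and approximate nearest neighbors. {\it Proc. FOCS}.
\item Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. {\it Constr. Approx.}, 28.
\item Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.}, 41.
\item Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. {\it SIAM J. Optim.}, 23.
\item Breiman, L. (1996). Heuristics of instability and stabilization in model selection. {\it Ann. Statist.}, 24.
\item Chase, Z., Moran, S., and Yehudayoff, A. (2023). Stability and replicability in learning. {\it Proc. FOCS}.
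\item Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. {\it Found. Comput. Math.}, 22.
\item Dixon, P., Pavan, A., Vander Woude, J., and Vinodchandran, N. V. (2023). List and certificate complexities in replicable learning. {\it Proc. NeurIPS}.
\item Donahue, M. J., Darken, C., Gurvits, L., and Sontag, E. (1997). Rates of convex approximation in non-Hilbert spaces. {\it Constr. Approx.}, 13.
\item Erd\H os, P. and Lov\'asz, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In {\it Infinite and Finite Sets}. North-Holland.
\item Foster, D., Karloff, H., and Thaler, J. (2015). Variable selection is hard. {\it Proc. COLT}.
\item Har-Peled, S., Indyk, P., and Mahabadi, S. (2018). Approximate sparse linear regression. {\it Proc. ICALP}.
\item Kainen, P. C., K\r{u}rkov\'a, V., and Vogt, A. (2000). Geometry and topology of continuous best and near best approximations. {\it J. Approx. Theory}, 105.
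\item Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. {\it Math. USSR Izv.}, 11.
\item Kwapie\'n, S. and Pe\l czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. {\it Studia Math.}, 34.
\item L\"ammel, S. and Shikhman, V. (2020). Critical point theory for sparse recovery. arXiv:2002.10913.
\item Li, M., Miller, G. L., and Peng, R. (2013). Iterative row sampling. {\it Proc. FOCS}.
\item Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
\item Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. {\it Inf. Inference}, 9.
\item Miller, G. L., Peng, R., and Xu, S. C. (2013). Parallel graph decompositions using random shifts. {\it Proc. SPAA}.
\item Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. {\it SIAM J. Comput.}, 24.
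\item Ostrand, P. A. (1965). Dimension of metric spaces and Hilbert's problem 13. {\it Bull. Amer. Math. Soc.}, 71.
\item Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. {\it C. R. Acad. Sci. Paris}, 316.
\item Ricard, \'E. (2015). H\"older estimates for the noncommutative Mazur maps. {\it Arch. Math.}, 104.
\item Schwarz, A. S. (1966). The genus of a fiber space. {\it Amer. Math. Soc. Transl. (2)}, 55.
\item Smale, S. (1987). On the topology of algorithms, I. {\it J. Complexity}, 3.
\item Tsar'kov, I. G. (2016). Continuous $\eps$-selection. {\it Sb. Math.}, 207.
\item Vassiliev, V. A. (1988). Braid group cohomologies and algorithm complexity. {\it Funct. Anal. Appl.}, 22.
\end{list}}

\end{document}
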